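# The sample complexity of multistage stochastic programs without perfect recall

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Sample Average Approximation (SAA) method for stochastic programs driven by $T$ independent random vectors, in which each decision observes an arbitrary prescribed subset of these vectors. The cost is bounded and need not be convex or separable. Each decision consists of $n$ binary variables, or of $n$ variables in $[0,1]$ if the cost is Lipschitz. For every such *information structure* we define integers $\kappa_1,\dots,\kappa_T$ by a simple recursion. We prove that, for a fixed structure and a fixed, sufficiently small tolerance, $n^{\kappa_t+o(1)}$ observations of the $t$-th vector are necessary and sufficient in the worst case as $n\to\infty$. The upper bound is attained by SAA with identical conditional sampling, and the lower bound holds for every method. All exponents equal one exactly when the information is nested. If decisions remember the last $r$ observations and $T\ge 2r$, the largest exponent is $2^r$. For two agents who share the observations of $H$ periods, it is $2$ when sharing takes one period and $2^{H+1}-2$ when it takes two.

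**Keywords:** Stochastic programming, Sample average approximation, Information structures, Team problems, Complexity

## 1 Introduction

Let $\xi=(\xi_1,\dots,\xi_T)$ be a random data process, where $\xi_t\in\mathbb R^{d_t}$ has distribution $P_t$. Write $[T]:=\{1,\dots,T\}$ and $\xi_I:=(\xi_t)_{t\in I}$. We are interested in the problem

$$\inf_{\pi_1,\dots,\pi_m}\ \mathbb E\big[F\big(\pi_1(\xi_{I_1}),\dots,\pi_m(\xi_{I_m}),\xi\big)\big].\tag{1}$$

Here $I_i\subseteq[T]$ is the *information set* of the $i$-th decision, and $\pi_i$ is a Borel function with values in a nonempty set $X_i$. We call $\pi=(\pi_1,\dots,\pi_m)$ a *policy* and $\mathcal I=(I_1,\dots,I_m)$ the *information structure*. We always take $I_1=\emptyset$, so that $\pi_1=x_1$ is the first-stage decision. Our assumptions are the following.

- **(A1)** The vectors $\xi_1,\dots,\xi_T$ are independent.
- **(A2)** The cost $F$ is a Borel function with values in $[0,1]$.
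- **(A3)** $|X_i|\le 2^{n_i}$, where $n_1,\dots,n_m$ are positive integers.

Thus $n_i$ plays the role of the dimension of the $i$-th decision. Continuous decisions are treated in Corollary 2.

In an ordinary multistage program the information sets are $\emptyset\subset[1]\subset[2]\subset\cdots$, that is, the decision maker has perfect recall. This fails when a controller has finite memory, and when decisions are taken by several agents who exchange observations late or not at all.

Sample size estimates for the SAA method were obtained in [18] for two stages and in [17] for several stages. Reaiche [14] gave explicit definitions of the sample complexity and worked out the general $T$-stage case under the *identical conditional sampling scheme*. Under sub-Gaussian and Lipschitz conditions, his estimate for each stage is linear in the dimension and quadratic in $T$, up to logarithms. A lower bound appears in [15]. The multistage upper bounds rest on the dynamic programming equations, and hence on perfect recall.

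The identical sampling scheme itself does not need perfect recall. It replaces the distribution of $\xi$ by a product of empirical distributions, under which every constraint in (1) keeps its meaning. Standard conditional sampling lacks this property: for atomless data the latest observation identifies the node of the tree, so a restriction on memory disappears from the sampled problem. It is therefore natural to ask how the sample sizes of the identical scheme depend on the information structure.

We answer this question, as far as the growth in the dimensions is concerned, for every structure. In Section 2 we associate with each index $t$ a family of binary trees whose leaves are marked by decisions. Let $\Phi_t$ be the largest product of the dimensions $n_i$ over the leaves of such a tree. In Section 3 we show that, for a fixed structure, tolerance and confidence level, $O(\Phi_t)$ observations of $\xi_t$ suffice. Up to logarithmic factors no method can use fewer, provided that the tolerance is below a threshold depending on $T$ and that the smallest dimension exceeds a suitable multiple of the logarithm of the largest. In Section 4 we evaluate the exponents for finite memory and for delayed sharing. We also characterize the families of structures that admit polynomial sample sizes.

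In control theory (1) is a static team problem, and the convergence of finite approximations of team problems is studied in [16]. The closest quantitative results come from computer science. When every decision sees one private random vector, (1) is a dense constraint satisfaction problem, or free game. Subsampling theorems for this case are given in [1, 3, 5, 10], and a bound polynomial in the number of players and the logarithm of the alphabet size is given in [8]. For decisions attached to tuples of vertices, Karpinski and Markó [11] prove a sampling theorem without explicit bounds. For decisions attached to pairs, Carenini and Seth [9] obtain polynomial bounds for estimating the distance to a testable graph property, by encoding edge modifications in short vertex labels. We know of no earlier result that identifies the exponent for a general structure.

Our upper bound builds on the exhaustive sampling technique of [4, 10] and on the elimination of one player at a time in [1]. What is new is a way to sample the unobserved vectors at different rates, according to how much of a decision each of them can interact with. The lower bound uses tools from algebraic proof systems: the row and column protocol of [2], the recursive passage from univariate to bivariate polynomials of [7], and the bivariate test of [13]. The two arguments lead to the same recursion. They are given in the appendices, after the concluding remarks.

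## 2 Sample Complexity under an Information Structure

For a policy $\pi$ and a distribution $Q$, put $V(\pi,Q):=\int F(\pi(\xi),\xi)\,dQ(\xi)$. With $P:=P_1\otimes\cdots\otimes P_T$, the first-stage objective and the optimal value are

$$f(x_1):=\inf\{V(\pi,P):\pi_1=x_1\},\qquad v^*:=\min_{x_1\in X_1}f(x_1).$$

The identical conditional sampling scheme draws $N_t$ copies of $\xi_t$ for each $t$, all of them independent. Let $\hat P_t$ be the empirical distribution of the $t$-th sample, and set

$$\hat P:=\hat P_1\otimes\cdots\otimes\hat P_T,\qquad \hat f(x_1):=\min\{V(\pi,\hat P):\pi_1=x_1\}.$$

We write $S^\epsilon$ for the set of $\epsilon$-minimizers of $f$, and $\hat S^\delta$ for the set of $\delta$-minimizers of $\hat f$. Both are nonempty. The following notions are those of [14].

**Definition 1** *(The Sample Complexity of an Instance and of a Class)* Let $0\le\delta<\epsilon$ and $\alpha\in(0,1)$. A vector of sample sizes is *viable* for an instance $(p)$ if $\mathbb P[\hat S^\delta\subseteq S^\epsilon]\ge1-\alpha$ for this vector and for all larger ones. The sample complexity $N(\epsilon,\delta,\alpha;p)$ is the infimum of $\prod_tN_t$ over the viable vectors. For a class $\mathcal C$, we put $N(\epsilon,\delta,\alpha;\mathcal C):=\sup_{p\in\mathcal C}N(\epsilon,\delta,\alpha;p)$.

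We denote by $\mathcal C(\mathcal I,\mathbf n)$ the class of instances with structure $\mathcal I$ that satisfy (A1)–(A3) with $\mathbf n=(n_1,\dots,n_m)$. The dimensions $d_t$ and the distributions $P_t$ are unrestricted.

**Definition 2** *(Splitting Trees)* Let $K\subset[T]$ and $t\notin K$. Decision $i$ *separates* the pair $(K,t)$ if $K\subseteq I_i$ and $t\notin I_i$. A *splitting tree* for $(K,t)$ is a binary tree whose root has label $(K,t)$ and which has one of two forms.

1. It is a single leaf, marked by a decision that separates $(K,t)$.
2. Its root is *split* with an index $s\notin K\cup\{t\}$. The first subtree is a splitting tree for $(K\cup\{s\},t)$, and the second is a splitting tree for $(K\cup\{t\},s)$.

For $\mathbf n\in[1,\infty)^m$, let $\Phi(K,t;\mathbf n)$ be the maximum, over these trees, of the product of the numbers $n_i$ over the marks $i$ of the leaves, counted with multiplicity. It is $0$ if there is no tree.

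We abbreviate $\Phi_t(\mathbf n):=\Phi(\emptyset,t;\mathbf n)$. We let $\kappa_t$ be the largest number of leaves of a splitting tree for $(\emptyset,t)$, and $\kappa:=\max_t\kappa_t$. The first decision separates $(\emptyset,t)$, so $\kappa_t\ge1$. If all dimensions equal $n$, then $\Phi_t(\mathbf n)=n^{\kappa_t}$.

**Proposition 1** *The following assertions hold, where the argument $\mathbf n$ is omitted and an empty maximum is $0$.*

*(a) We have*

$$\Phi(K,t)=\max\Big\{\max_{i\text{ separates }(K,t)}n_i,\ \ \max_{s\notin K\cup\{t\}}\Phi(K\cup\{s\},t)\,\Phi(K\cup\{t\},s)\Big\}.\tag{2}$$

*(b) If $K\subseteq K'$ and $t\notin K'$, then $\Phi(K',t)\le\Phi(K,t)$.*

*(c) If a node $(K,t)$ of a splitting tree is split with $s$, then some information set contains $K\cup\{s\}$ but not $t$, and another contains $K\cup\{t\}$ but not $s$.*

*(d) A splitting tree for $(\emptyset,t)$ has height at most $\min\{T-1,\max_i|I_i|\}$.*

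**Proof:** Item (a) restates the definition. For (b), delete $K'\setminus K$ from all labels of a tree for $(K',t)$. For (c), start at either child and follow first children down to a leaf. Along the way the set in the label grows and the index stays the same, so the mark of the leaf has the required information set. For (d), note that a node $(K,q)$ at depth $h$ has $|K|=h$. $\square$

## 3 Upper and Lower Bounds for the Sample Complexity

Let $\mathcal L$ be the family of all intersections of one or more information sets, and let $M:=|\mathcal L|$. The next result is proved in Appendix B.

**Theorem 1** *Let $0\le\delta<\epsilon\le1$ and $\alpha\in(0,1)$. Put*

$$\eta:=\frac{\epsilon-\delta}{8},\qquad \Lambda:=\frac{4mT^2M^3}{\eta^2},$$

*and suppose that*

$$N_t\ \ge\ \frac{T}{\eta}\,\Phi_t(\Lambda\mathbf n)\ \vee\ \frac{T}{\eta^2}\ln\frac2\alpha,\qquad t=1,\dots,T.\tag{3}$$

*Then the following holds for every instance in $\mathcal C(\mathcal I,\mathbf n)$.*

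*(a) With probability at least $1-\alpha$, we have $\max_{x_1}|\hat f(x_1)-f(x_1)|\le(\epsilon-\delta)/2$. In particular, $(N_1,\dots,N_T)$ is viable.*

*(b) From $F$ and the sample one can construct a policy $\hat\pi$ for the true problem such that $\mathbb E\,V(\hat\pi,P)\le v^*+2\eta$.*

Observe that $\Phi_t(\Lambda\mathbf n)\le\Lambda^{\kappa_t}\Phi_t(\mathbf n)$. Hence (3) is polynomial in $1/(\epsilon-\delta)$, of degree at most $2\kappa_t+1$. It does not involve the dimension of the data or any regularity of $F$ in $\xi$. Item (b) is not automatic, because an SAA policy is meaningful only on the sampled scenarios.

The matching lower bound is proved in Appendix C. Put $\epsilon_T:=200^{-T}/2$.

**Theorem 2** *Let $\bar n:=\max_in_i$ and $\ell:=7+\lceil2\kappa\log_2\bar n\rceil$, and suppose that $\min_in_i\ge3T\kappa\ell$. Let $0\le\delta<\epsilon<\epsilon_T$ and*

$$\underline N_t:=\frac{\Phi_t(\mathbf n)}{(6T\kappa\ell)^{\kappa_t}}.$$

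*There is an instance $(p)\in\mathcal C(\mathcal I,\mathbf n)$, with finitely supported data, such that the following holds for every $t$.*

*(a) If $N_t\le\underline N_t$, then $\mathbb P[\hat S^\delta\subseteq S^\epsilon]\le1/256$, whatever the other sample sizes are.*

*(b) Consider any randomized method that returns a first-stage decision from at most $\underline N_t$ independent observations of $\xi_t$. It may know $F$ and all $P_s$ with $s\ne t$. On some instance that differs from $(p)$ at most in $P_t$, its output lies outside $S^\epsilon$ with probability greater than $0.49$.*

Together, the theorems determine the exponent of the dimension.

**Corollary 1** *Fix a structure $\mathcal I$, numbers $0\le\delta<\epsilon<\epsilon_T$ and $\alpha\in(0,0.49]$, and let $n_1=\dots=n_m=n$. There are constants $c,C>0$, independent of $n$, with the following properties for all large $n$.*

*Sample sizes $N_t\ge Cn^{\kappa_t}$, $t\in[T]$, are viable throughout $\mathcal C(\mathcal I,\mathbf n)$. Any method that finds an $\epsilon$-solution with probability at least $1-\alpha$ throughout this class needs, in the worst case, at least $c\,(n/\log n)^{\kappa_t}$ observations of $\xi_t$. Moreover,*

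$$N(\epsilon,\delta,\alpha;\mathcal C(\mathcal I,\mathbf n))=n^{\kappa_1+\dots+\kappa_T+o(1)}.\tag{4}$$

**Proof:** Apply Theorems 1 and 2 with $\Phi_t(\mathbf n)=n^{\kappa_t}$ and $\ell=O(\log n)$. The lower bound in (4) holds because a single instance serves for all $t$ in Theorem 2(a). $\square$

**Corollary 2** *Fix $L_F\ge2$. Corollary 1 remains true if (A3) is replaced by the assumption that $X_i=[0,1]^n$ and that $F$ is $L_F$-Lipschitz in $x$ for the maximum norm.*

**Proof:** Round each decision to a grid of mesh at most $\eta/L_F$, which has $2^{O(n)}$ points. Rounding respects the information sets and changes the cost by at most $\eta$. So $f(x_1)$ and $\hat f(x_1)$ are within $\eta$ of their counterparts for the grid problem, evaluated at the rounded $x_1$. Theorem 1(a), applied with $\epsilon-\delta$ halved, gives the upper bound.

For the lower bound, relabel and repeat decisions so that the instance of Theorem 2 has $X_i=\{0,1\}^n$. Define

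$$\tilde F(x,\xi):=\min\Big\{1,\ \min_{b\in\{0,1\}^{mn}}\big(F(b,\xi)+2\|x-b\|_\infty\big)\Big\}.$$

This function is $2$-Lipschitz and equals $F$ at the vertices. It is also at least the value of $F$ at the vertex obtained by rounding $x$ coordinatewise. Thus, under every distribution, the first-stage objective is unchanged at the vertices, the optimal value is unchanged, and an $\epsilon$-solution rounds to an $\epsilon$-solution. Both parts of Theorem 2 carry over. $\square$

## 4 Sample Complexity for Some Information Structures

We first show that linear growth in the dimension characterizes nested information.

**Proposition 2** *We have $\kappa=1$ if and only if the information sets are totally ordered by inclusion.*

**Proof:** If they are totally ordered, no node can be split, by Proposition 1(c). Otherwise there are $s\in I_i\setminus I_j$ and $t\in I_j\setminus I_i$. Splitting $(\emptyset,t)$ with $s$ gives two leaves, marked by $i$ and $j$. $\square$

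**Example 1** *(Finite memory)* Suppose that each decision sees the last $r\ge1$ observations. The information sets are $\{j-r+1,\dots,j\}\cap[T]$ for $j=0,\dots,T$. We claim that

$$\kappa_t=2^r\qquad\text{for } r\le t\le T-r.$$

Proposition 1(d) gives $\kappa\le2^r$. For the converse, split the root $(\emptyset,t)$ with $t+1$. At each further node $(K,q)$, the set $K\cup\{q\}$ will be an interval with endpoint $q$. Split it with the integer just outside the opposite endpoint, so that both children again have this form. At depth $r$ the interval has $r+1$ elements and contains $t$ and $t+1$, so it lies in $[T]$. There $K$ is an information set, and the corresponding decision separates $(K,q)$. We obtain $2^r$ leaves.

Even the smallest loss of memory has a large effect. Take $r=T-1$, so that only the last decision forgets anything, and it forgets only $\xi_1$. Then $\kappa_1=T$. Indeed, the information sets containing $1$ are nested, so every second child in a tree for $(\emptyset,1)$ is a leaf. This allows at most $T$ leaves. Splitting successive first children with $2,3,\dots,T$ attains this number. $\square$

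**Example 2** *(Delayed sharing)* Let $T=2H$, and name the indices $a_1,\dots,a_H,b_1,\dots,b_H$. Two agents act at the times $\tau=0,\dots,H+d$, where $d\ge1$ is the delay. At time $\tau$ the first agent observes the $a_i$ with $i\le\tau$ and the $b_j$ with $j\le\tau-d$. The second agent is symmetric. Let

$$\Omega:=\{(i,j)\in[H]^2:|i-j|<d\}.$$

Define $G:=1$ outside $\Omega$, and $G(i,j):=G(i+1,j)+G(i,j+1)$ on $\Omega$. We claim that $\kappa=G(1,1)$.

By Proposition 1(c), the two indices involved in a split are $a_i$ and $b_j$ for some $(i,j)\in\Omega$. Call $(i,j)$ the *cell* of the node. The child with index $a_i$ has $b_j$ in its set. If this child is split again, Proposition 1(c) forces its cell to be $(i,j')$ with $j'>j$, and then $G(i,j')\le G(i,j+1)$. The other child is symmetric. By induction, a node with cell $(i,j)$ has at most $G(i,j)$ leaves below it. Also $G(i,j)\le G(1,1)$: for $d=1$ the function $G$ is constant on $\Omega$, and for $d\ge2$ every cell is reached from $(1,1)$ by increasing unit steps within $\Omega$.

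Conversely, start with the cell $(1,1)$, and give the children of a node with cell $(i,j)$ the cells $(i,j+1)$ and $(i+1,j)$ whenever these lie in $\Omega$. The child with index $a_i$ has the set $\{a_1,\dots,a_{i-1},b_1,\dots,b_j\}$. If it is not split, it is separated by the decision of the second agent at time $i-1+d$. The other child is symmetric, and the claim follows.

For $d=2$ we have $G(H,H)=2$ and $G(j,j)=2+2G(j+1,j+1)$ for $j<H$. Therefore

$$\kappa=2\ \text{ if } d=1,\qquad \kappa=2^{H+1}-2\ \text{ if } d=2.$$

If the agents never share, then $\kappa=2$ again, because the information sets containing a given index are nested. The threshold between delays one and two has a classical counterpart: the separation property conjectured by Witsenhausen [20] holds for delay one and fails in general for longer delays [19]. $\square$

**Remark.** The smallest non-nested structure is a two-player free game, for which $\kappa=2$. The subsampling bound in [1, Theorem 45], deduced there from [5, Theorem 4.1], is stated with a sample size linear in the logarithm of the alphabet size. The two-leaf construction of Appendix C shows that this dependence cannot be linear. There is no conflict with the polynomial bound of [8], and we use none of these results.

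Finally, we let the structure vary. We say that a family of structures has *polynomial sample sizes* if a single polynomial in $m$, $T$, $\bar n$, $1/(\epsilon-\delta)$ and $\ln(2/\alpha)$, used as every $N_t$, gives a viable vector for all instances satisfying (A1)–(A3) with a structure in the family.

**Corollary 3** *A family of information structures has polynomial sample sizes if and only if $\kappa$ is bounded on it.*

**Proof:** If $\kappa$ is unbounded, choose a structure whose $\kappa$ exceeds the degree of the proposed polynomial, and apply Corollary 1.

For the converse, by Theorem 1 it suffices to show that $M\le m^{1+\log_2\kappa}$. Write a member of $\mathcal L$ as an intersection of as few information sets as possible, say $b$ of them. If $b\ge2$, minimality gives indices $t_1,\dots,t_b$ such that $t_j$ belongs to all of these sets except the $j$-th. Start from $(\emptyset,t_1)$ and split every node with an unused $t_j$ for as long as possible. Each final label consists of some $t_j$ and the set of the other $b-1$ indices, so it is separated. Hence $2^{b-1}\le\kappa$, and the bound on $M$ follows. $\square$

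## 5 Concluding Remarks and Future Work

For bounded costs and independent data, the recursion (2) determines the worst-case exponent of the dimension in each stage sample size. The identical conditional sampling scheme attains these exponents under every information structure. The linear dependence on the dimension found in the multistage literature holds exactly for nested information. Finite memory, or a sharing delay of two periods, can make the exponent itself exponential in the number of stages.

Several questions remain open. We have not determined the optimal power of $1/(\epsilon-\delta)$, and for ordinary multistage problems the estimate of [14] has a better dependence on this parameter and on $T$. Our lower bound requires a tolerance that is exponentially small in $T$. Its costs are nonconvex and couple many decisions, so it does not apply to convex problems. We have also left aside observations that depend on earlier decisions, and the effort needed to solve the SAA problem.

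# Appendices

## Appendix A - Some Technical Lemmas

**Lemma 1** *Let $Y_1,\dots,Y_k$ be independent. Let $h_{a,j}$ be $[0,1]$-valued measurable functions, where $a$ takes at most $2^b$ values. Then*

$$\mathbb E\max_a\frac1k\sum_{j=1}^k\big(\mathbb Eh_{a,j}(Y_j)-h_{a,j}(Y_j)\big)\le\sqrt{\frac b{2k}}.$$

**Proof:** By Hoeffding's lemma, each average has moment generating function at most $\exp(\lambda^2/(8k))$. By Jensen's inequality, the left-hand side is at most $b\ln2/\lambda+\lambda/(8k)$ for every $\lambda>0$. Now optimize over $\lambda$. $\square$

The next statement is the bivariate testing theorem of Polishchuk and Spielman [13], applied on the whole field. See [6] for a discussion of a later correction to its proof.

**Lemma 2** *Let $\mathbb F$ be a finite field and let $A,B:\mathbb F^2\to\mathbb F$. Suppose that every $A(\cdot,y)$ and every $B(z,\cdot)$ is a polynomial of degree at most $e$. Suppose also that $A$ and $B$ differ on a fraction less than $\tau^2$ of $\mathbb F^2$, where $\tau>0$ and $|\mathbb F|>2\tau|\mathbb F|+2e$. Then there is a polynomial $W$, of degree at most $e$ in each variable, such that $A=W=B$ outside a fraction less than $2\tau^2$ of $\mathbb F^2$.*

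We use it only with $\tau\le1/10$ and $e\le|\mathbb F|/128$.

## Appendix B - Proof of Theorem 1

In this appendix we write $\Phi(K,t):=\Phi(K,t;\Lambda\mathbf n)$ and $\phi_t:=\Phi(\emptyset,t)$.

The idea is to replace the set of all policies by a finite family built from a few observations. Given integers $r_1,\dots,r_T$, a *seed* $\sigma$ is a list containing $r_t$ points of $\mathbb R^{d_t}$ for each $t$. It is *drawn from* $Q=Q_1\otimes\cdots\otimes Q_T$ if its points are independent and have the respective distributions $Q_t$.

**Proposition 3** *There are integers $r_t\le\phi_t/2$ and policies $\pi^{\sigma,a}$, indexed by the seeds $\sigma$ and by the elements $a$ of a finite set, with the following properties. The policies are jointly Borel in $(\sigma,\xi)$ and do not depend on the distribution of the data. Moreover:*

*(i) For every product distribution $Q$ and every policy $\pi$, if $\sigma$ is drawn from $Q$, then*

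$$\mathbb E\min\{V(\pi^{\sigma,a},Q):\pi_1^{\sigma,a}=\pi_1\}\le V(\pi,Q)+\eta.$$

*(ii) Fix $\sigma$, $t$ and the values $\xi_s$, $s\ne t$. As $a$ varies, there are at most $2^{2m\phi_t/\Lambda}$ distinct functions $\xi_t\mapsto F(\pi^{\sigma,a}(\xi),\xi)$.*

**Proof:** Fix $Q$ and $\pi$. We modify $\pi$ in rounds.

*Step 1: registers.* We represent the current policy by a finite collection of *registers*. A register $v$ has a finite set of values $X_v$, a weight $\omega_v$, and two sets $J_v\subseteq R_v\subseteq[T]$ with $J_v\in\mathcal L$. Its value is a function of $\xi_{J_v}$. The set $R_v$ limits which registers may read it.

A register is either *free* or *computed*. A free register holds an arbitrary Borel function of $\xi_{J_v}$. The value of a computed register is given by a Borel *rule*, applied to $\xi_{J_v}$ and to the values of some other registers, called its inputs. We require that

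$$J_u\subsetneq J_v\subseteq R_u\qquad\text{whenever $u$ is an input of $v$.}\tag{5}$$

Initially there are $m$ free *decision registers*. The $i$-th holds $\pi_i$ and has $J=I_i$, $R=[T]$ and weight $\Lambda n_i$. At all times, the values of these $m$ registers form the current policy.

There is one round for each nonempty $L\in\mathcal L$, in order of nonincreasing cardinality. Round $L$ turns the registers with $J_v=L$ into computed ones, and it creates free registers only with $J_v\subsetneq L$. So at its beginning the registers with $J_v=L$ are free and those with $J_v\supsetneq L$ are computed.

At that moment, call $v$ *inner* if $J_v\supseteq L$. Call it *boundary* if $J_v\not\supseteq L$ and $R_v\supseteq L$. Every decision register is inner or boundary. By (5), so is every input of an inner register. Evaluating the rules in order of increasing $|J_v|$, we can therefore write the cost as $\Psi(\xi,a,b)$. Here $a$ lists the values of the registers with $J_v=L$, and $b$ lists those of the boundary registers. The function $\Psi$ depends only on $F$ and the rules.

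The sets $J_v$ increase along chains of inputs, so no boundary register depends on an inner one. Hence the current boundary values $b(\xi)$ are unaffected when we change the registers with $J_v=L$. Put

$$g_a(\xi):=\Psi(\xi,a,b(\xi)).$$

These definitions also make sense for $L=\emptyset$ after the last round, when there are no boundary registers.

*Step 2: round $L$.* List $[T]\setminus L$ as $s_1,\dots,s_h$ so that $\Phi(L,s_1)\le\dots\le\Phi(L,s_h)$. Since $L$ is an intersection of information sets, each pair $(L,s_j)$ is separated by some decision. Thus $\Phi(L,s_j)\ge\Lambda\ge2M$. Let $k_j\ge1$ be the power of two with

$$\frac{\Phi(L,s_j)}{4M}<k_j\le\frac{\Phi(L,s_j)}{2M},\tag{6}$$

and let $k_0:=1$. Build an auxiliary scenario tree in which every node of level $j-1$ has $k_j/k_{j-1}$ children. Each node of level $j$ carries a fresh independent draw from $Q_{s_j}$. These draws become part of the seed. Let $\mu_h$ be the uniform distribution on the $k_h$ paths of this tree. If $h=0$, there is one empty path.

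For each $\xi_L$, give the registers with $J_v=L$ the new values

$$a^*(\xi_L):=\operatorname*{argmin}_a\int g_a(\xi_L,\cdot)\,d\mu_h,\tag{7}$$

with ties broken by a fixed order.

To express (7) as a rule, consider each boundary register $u$ with $J_u\not\subseteq L$. Let $j$ be the largest index with $s_j\in J_u$. The value of $u$ on a path depends only on $\xi_{J_u\cap L}$ and on the node of that path at level $j$. Create a free register $u'$ that lists these $k_j$ values, with

$$X_{u'}:=X_u^{k_j},\qquad J_{u'}:=J_u\cap L,\qquad R_{u'}:=L,\qquad\omega_{u'}:=\omega_u\,\Phi(L,s_j).\tag{8}$$

Now (7) is a Borel function of $\xi_L$, of the values of the new registers, and of the values of the boundary registers with $J_u\subsetneq L$. We adopt this function as the rule. It is defined for arbitrary input values, depends only on $F$ and the seed, and satisfies (5). In later rounds $u'$ is treated like any other free register and need not remain consistent with $u$.

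*Step 3: the weights.* We claim that every register satisfies

$$\omega_v\le\Phi(J_v,q)\qquad\text{for all } q\in R_v\setminus J_v.\tag{9}$$

For the $i$-th decision register this holds because decision $i$ separates $(I_i,q)$. For the register $u'$ in (8), put $K:=J_u\cap L$ and $s:=s_j$, and let $q\in L\setminus J_u$. Then $q\in R_u\setminus J_u$, $K\cup\{s\}\subseteq J_u$ and $K\cup\{q\}\subseteq L$. By induction and Proposition 1(a), (b),

$$\omega_{u'}\le\Phi(J_u,q)\,\Phi(L,s)\le\Phi(K\cup\{s\},q)\,\Phi(K\cup\{q\},s)\le\Phi(K,q).$$

This proves (9).

The ratio $\log_2|X_v|/\omega_v$ is at most $1/\Lambda$ for a decision register. By (6), passing from $u$ to $u'$ multiplies it by at most $1/(2M)$. Each register gives rise directly to at most $M$ new ones, one per round. Summing over generations, the ratios of all registers ever created add up to at most $2m/\Lambda$. Consequently,

$$\sum_{v:\ \omega_v\le\phi}\log_2|X_v|\le\frac{2m\phi}{\Lambda}\qquad\text{for every }\phi>0.\tag{10}$$

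*Step 4: counting functions.*

**Claim:** Consider the beginning of round $L$, or take $L=\emptyset$ after the last round. Let $\emptyset\ne Z\subseteq[T]\setminus L$ and $\phi:=\max_{s\in Z}\Phi(L,s)$. If the coordinates outside $Z$ are fixed, then as $a$ varies there are at most $2^{2m\phi/\Lambda}$ distinct functions $\xi_Z\mapsto g_a(\xi)$.

Let $\Gamma$ be the set of inner registers $v$ such that $J_v$ is disjoint from $Z$ and $R_v$ meets $Z$. Their values depend on $a$ but not on $\xi_Z$.

An inner register $v$ whose set $J_v$ meets $Z$ is computed. By (5), each of its inputs is a boundary register, an inner register whose set $J$ meets $Z$, or a member of $\Gamma$. Each decision register is also of one of these three kinds. By induction on $|J_v|$, the function $\xi_Z\mapsto g_a(\xi)$ depends on $a$ only through the values of the registers in $\Gamma$.

For $v\in\Gamma$, choose $s\in R_v\cap Z$. By (9) and Proposition 1(b),

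$$\omega_v\le\Phi(J_v,s)\le\Phi(L,s)\le\phi.$$

The claim now follows from (10).

*Step 5: the loss in one round.* Condition on the earlier rounds and fix $\xi_L$. For $0\le j\le h$, let $\mu_j$ be the product of the uniform distribution on the $k_j$ paths ending at level $j$ with $Q_{s_{j+1}}\otimes\cdots\otimes Q_{s_h}$. Write $\mu_jg_a$ for the integral of $g_a(\xi_L,\cdot)$ under $\mu_j$.

Condition further on the first $j-1$ levels, and fix the coordinates $s_{j+1},\dots,s_h$. The draws at level $j$ are independent, and all parents have equally many children. Apply the Claim with $Z=\{s_1,\dots,s_j\}$, and then Lemma 1. Integrating over the coordinates $s_{j+1},\dots,s_h$ and using (6), we obtain

$$\mathbb E\max_a(\mu_{j-1}g_a-\mu_jg_a)\le\sqrt{\frac{m\,\Phi(L,s_j)}{\Lambda k_j}}\le\sqrt{\frac{4mM}{\Lambda}}=\frac{\eta}{TM}.$$

Let $a^0$ be the value at $\xi_L$ before the round. By (7),

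$$\mu_0g_{a^*}\le\mu_hg_{a^0}+\sum_{j=1}^h\max_a(\mu_{j-1}g_a-\mu_jg_a).$$

Also $\mathbb E\,\mu_hg_{a^0}=\mu_0g_{a^0}$. After integration over $\xi_L$, the terms $\mu_0g_{a^0}$ and $\mu_0g_{a^*}$ give the costs under $Q$ of the policies before and after the round. So the round increases the cost by at most $\eta/M$ in expectation.

*Step 6: conclusion.* After the last round all free registers are constants. The first decision is one of them and has not been changed. Let $\pi^{\sigma,a}$ be the policy produced by the rules when these constants are $a$. The registers and rules do not depend on $Q$ or $\pi$.

Step 5 gives (i). The Claim with $L=\emptyset$ and $Z=\{t\}$ gives (ii). By (6) and Proposition 1(b), each round uses at most $\phi_t/(2M)$ draws from $Q_t$, so $r_t\le\phi_t/2$. $\square$

**Proof of Theorem 1:** Let $\tilde P$ be the product empirical distribution of a sample from $P$ that is independent of $\sigma$ and has at least $\phi_t/2$ copies of each $\xi_t$. Replace the factors of $P$ by those of $\tilde P$ one at a time. At the $t$-th replacement, move the maximum over $a$ inside the integral over the other coordinates, and apply Proposition 3(ii) and Lemma 1. This gives

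$$\mathbb E\max_a\big(V(\pi^{\sigma,a},P)-V(\pi^{\sigma,a},\tilde P)\big)\le T\sqrt{2m/\Lambda}\le\eta.\tag{11}$$

To prove (b), use $r_t$ observations of each $\xi_t$ as the seed, and form $\tilde P$ from the others. Let $\hat\pi$ minimize $V(\pi^{\sigma,a},\tilde P)$ over $a$. Given $\sigma$, each $V(\pi^{\sigma,a},\tilde P)$ has mean $V(\pi^{\sigma,a},P)$. So (11) and Proposition 3(i) yield $\mathbb E\,V(\hat\pi,P)\le v^*+2\eta$.

To prove (a), fix $x_1$. Every fixed policy satisfies $\mathbb E\,V(\pi,\hat P)=V(\pi,P)$, and hence $\mathbb E\hat f(x_1)\le f(x_1)$.

For the opposite direction, draw $\sigma$ from $\hat P$ by choosing uniform indices, independently of each other and of the sample. Let $\hat a$ minimize $V(\pi^{\sigma,a},\hat P)$ subject to $\pi_1^{\sigma,a}=x_1$. Applying Proposition 3(i) with $Q=\hat P$, conditionally on the sample, we get

$$\mathbb E\,V(\pi^{\sigma,\hat a},\hat P)\le\mathbb E\hat f(x_1)+\eta.$$

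Now replace the observations at the chosen indices by fresh independent copies, and let $\tilde P$ be the resulting product empirical distribution. The modified sample is a sample from $P$ independent of $\sigma$, so (11) applies. By (3), the total variation distance between $\hat P$ and $\tilde P$ is at most $\sum_tr_t/N_t\le\eta$. Therefore

$$f(x_1)\le\mathbb E\,V(\pi^{\sigma,\hat a},P)\le\mathbb E\,V(\pi^{\sigma,\hat a},\hat P)+2\eta\le\mathbb E\hat f(x_1)+3\eta.$$

Changing one observation of $\xi_t$ changes $\hat f(x_1)$ by at most $1/N_t$. The bounded differences inequality [12] and a union bound give

$$\mathbb P\Big[\max_{x_1}|\hat f(x_1)-\mathbb E\hat f(x_1)|>\eta\Big]\le2^{n_1+1}\exp\Big(-\frac{2\eta^2}{\sum_tN_t^{-1}}\Big)\le\alpha.$$

The last inequality holds because $\phi_t\ge\Lambda n_1$, so that (3) implies $N_t\ge T(n_1+\ln(2/\alpha))/(2\eta^2)$.

Outside this event, $\max_{x_1}|\hat f(x_1)-f(x_1)|\le4\eta=(\epsilon-\delta)/2$, which implies $\hat S^\delta\subseteq S^\epsilon$. Condition (3) persists for larger sample sizes, so the vector is viable. $\square$

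## Appendix C - Proof of Theorem 2

For each $t$ we construct a *test*. It can be passed whenever one component of $\xi_t$ is a fixed polynomial of another, even if this polynomial has far more coefficients than all the decisions together can hold. When the two components are independent, every policy fails with probability bounded away from zero.

Let $\mathbb F$ be the field with $2^\ell$ elements, and put $k_i:=\lfloor n_i/(3T\kappa\ell)\rfloor\ge1$. Each $\xi_s$ will be a finite list of elements of $\mathbb F$, encoded as integers and called its *components*. In the instance $(p)$, all components are independent and uniform.

**The test for $t$.** Choose a splitting tree that attains $\Phi_t(\mathbf n)$. Denote its root by $o$, and the first and second children of an internal node $\nu$ by $\nu'$ and $\nu''$. Define

$$D_\nu:=k_i\ \text{ at a leaf marked } i,\qquad D_\nu:=D_{\nu'}(D_{\nu''}+1)\ \text{ at an internal node.}$$

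By induction, $\prod k_i\le D_o<\prod(k_i+1)$, where the products run over the leaves. Since $k_i\ge n_i/(6T\kappa\ell)$ and $k_i+1\le\bar n$, we have

$$\underline N_t\le D_o\qquad\text{and}\qquad128D_o^2\le|\mathbb F|.\tag{12}$$

Add two components $z_o$ and $c$ to $\xi_t$. For each internal node $\nu$, split with $s$, add a component $y_\nu$ to $\xi_s$, and put

$$z_{\nu'}:=z_\nu,\qquad z_{\nu''}:=y_\nu.$$

Thus $z_\nu$ is a component of $\xi_q$ whenever $\nu$ has label $(K,q)$.

The decisions determine an element $O_\nu\in\mathbb F$ for every node, as follows.

- If $\nu$ is a leaf marked $i$, decision $i$ supplies a polynomial $p_\nu$ of degree less than $k_i$, and $O_\nu:=p_\nu(z_\nu)$. This decision does not observe the vector containing $z_\nu$.
- Let $\nu$ be internal, with label $(K,q)$ and split with $s$. Go to $\nu''$ and then follow first children down to a leaf. The decision marking this leaf supplies $O_\nu$ directly. It observes $\xi_{K\cup\{q\}}$ and does not observe $\xi_s$, which contains $y_\nu$.

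Different internal nodes lead to different leaves in the second item. So each leaf accounts for at most $k_i+1$ field elements.

The test is passed if $O_o=c$ and

$$O_{\nu'}=O_\nu+\big(y_\nu-z_\nu^{D_{\nu'}}\big)\,O_{\nu''}\qquad\text{for every internal node }\nu.\tag{13}$$

**Lemma 3** *For every polynomial $w$ of degree less than $D_o$, there is a policy under which (13) and $O_o=w(z_o)$ hold for all values of the data.*

**Proof:** Starting with $w_o:=w$, we assign to each node $\nu$ with label $(K,q)$ a polynomial $w_\nu$ of degree less than $D_\nu$ that depends only on $\xi_K$.

Suppose that $\nu$ is split with $s$. Write $w_\nu(X)=W(X,X^{D_{\nu'}})$, where

$$\deg_XW<D_{\nu'},\qquad\deg_YW\le D_{\nu''}.\tag{14}$$

Put $w_{\nu'}(X):=W(X,y_\nu)$, and define $w_{\nu''}$ by the division

$$W(z_\nu,Y)=w_\nu(z_\nu)+\big(Y-z_\nu^{D_{\nu'}}\big)\,w_{\nu''}(Y).\tag{15}$$

These polynomials have the required degrees. They depend only on $\xi_{K\cup\{s\}}$ and $\xi_{K\cup\{q\}}$, respectively.

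Let the decisions supply $p_\nu:=w_\nu$ at the leaves and $O_\nu:=w_\nu(z_\nu)$ at the internal nodes. Each entry depends only on data observed by the decision that supplies it. Setting $Y=y_\nu$ in (15) gives (13). $\square$

**Lemma 4** *If all components are independent and uniform, then every policy fails the test with probability at least $2\epsilon_T$.*

**Proof:** Let $\beta$ be the probability of failure. We show by induction that each node $\nu$, of height $h$, has a random polynomial $w_\nu$ of degree less than $D_\nu$ with the following properties.

1. As a function of the components, $w_\nu$ does not depend on $z_\nu$. If $z_\nu$ is the component $z_o$, it does not depend on $c$ either.
2. $\theta_\nu:=\mathbb P[O_\nu\ne w_\nu(z_\nu)]\le(200^h-1)\beta$.

At a leaf, take $w_\nu:=p_\nu$.

Let $\nu$ be internal, and write $z:=z_\nu$ and $y:=y_\nu$. Fix all the other components, and consider the two functions of $(z,y)$ given by

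$$A(z,y):=w_{\nu'}(z),\qquad B(z,y):=O_\nu+\big(y-z^{D_{\nu'}}\big)\,w_{\nu''}(y).$$

The coefficients of $w_{\nu'}$ do not depend on $z$, so each $A(\cdot,y)$ is a polynomial of degree less than $D_{\nu'}$. Neither $O_\nu$ nor the coefficients of $w_{\nu''}$ depend on $y$, so each $B(z,\cdot)$ is a polynomial of degree at most $D_{\nu''}$. Let $\rho$ be the fraction of pairs on which $A\ne B$. By (13), its mean over the other components satisfies

$$\mathbb E\rho\le\beta+\theta_{\nu'}+\theta_{\nu''}.$$

Among the polynomials satisfying (14), let $W$ be the one that agrees with $A$ on the most pairs, with ties broken by a fixed order. Put $w_\nu(X):=W(X,X^{D_{\nu'}})$. This polynomial has degree less than $D_\nu$. It is determined by the whole table $A$, so it does not depend on $z$, and it does not depend on $c$ if $A$ does not. Thus property 1 holds.

Suppose that $\rho<1/100$. Apply Lemma 2 with $e=D_o$ and $\tau\downarrow\sqrt\rho$, which (12) permits. There are finitely many candidate polynomials, so we obtain one, $\tilde W$, with $A=\tilde W=B$ outside a fraction at most $2\rho$ of the pairs.

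Distinct univariate polynomials of degree at most $D_o$ differ on at least half of $\mathbb F$. Hence $\tilde W(z,\cdot)=B(z,\cdot)$ for all but a fraction $4\rho$ of the values $z$. Likewise $\tilde W(\cdot,y)=A(\cdot,y)$ for all but a fraction $4\rho$ of the values $y$.

For $j\ge D_{\nu'}$, the coefficient of $X^j$ in $\tilde W$ is therefore a polynomial in $Y$ with more than $D_o$ roots, so it is zero. The same applies to the coefficient of $Y^j$ for $j>D_{\nu''}$. Thus $\tilde W$ satisfies (14). Two distinct polynomials satisfying (14) differ on more than half of $\mathbb F^2$, while $\tilde W$ differs from $A$ on a fraction less than $1/50$. It follows that $W=\tilde W$.

Consequently, for all but a fraction $4\rho$ of the values $z$,

$$O_\nu=B\big(z,z^{D_{\nu'}}\big)=W\big(z,z^{D_{\nu'}}\big)=w_\nu(z).$$

Whether or not $\rho<1/100$, the conditional probability that $O_\nu\ne w_\nu(z)$ is therefore at most $100\rho$. Hence

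$$\theta_\nu\le100\big(1+2(200^{h-1}-1)\big)\beta\le(200^h-1)\beta,$$

which completes the induction.

At the root, $w_o(z_o)$ is independent of $c$, and the height is at most $T-1$. So

$$\tfrac12\le\mathbb P[w_o(z_o)\ne c]\le\theta_o+\beta\le200^{T-1}\beta,$$

and $\beta\ge200^{-T}=2\epsilon_T$. $\square$

**Proof of Theorem 2:** Construct the $T$ tests with separate components and separate decision entries. Add to the first-stage decision a *selector* in $\{0,1,\dots,T\}$. Decision $i$ then needs at most $T\kappa(k_i+1)\ell+T\le n_i$ bits.

If the selector is $0$, the cost is $\epsilon_T$. If it is $t\ge1$, the cost is $0$ when the test for $t$ is passed and $1$ otherwise. This defines $(p)\in\mathcal C(\mathcal I,\mathbf n)$. By Lemma 4 and $\epsilon<\epsilon_T$, the set $S^\epsilon$ consists exactly of the first-stage decisions with selector $0$.

Fix $t$, and consider at most $\underline N_t$ observations of $\xi_t$. By (12), there are at most $D_o$ of them. Their components $z_o$ are distinct except with probability at most $D_o^2/(2|\mathbb F|)\le1/256$.

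When they are distinct, some polynomial $w$ of degree less than $D_o$ satisfies $w(z_o)=c$ on all these observations. By Lemma 3, a first-stage decision with selector $t$ then has SAA value $0$. It belongs to $\hat S^\delta\setminus S^\epsilon$, which proves (a).

For (b), let $w$ be a polynomial of degree less than $D_o$. Let $(p_w)$ be obtained from $(p)$ by setting $c=w(z_o)$ in the test for $t$. This changes only $P_t$. By Lemma 3, the optimal value of $(p_w)$ is $0$, so no decision with selector $0$ is an $\epsilon$-solution of it.

Choose $w$ uniformly at random. Its values at any $D_o$ distinct points are independent and uniform. Hence the law of the observations under $(p)$ and their law under $(p_w)$, averaged over $w$, are within total variation distance $1/256$.

Let $E$ be the event that the method returns selector $0$. The method fails on $(p)$ when $E$ does not occur, and on $(p_w)$ when it does. Moreover,

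$$\mathbb P_p[E^c]+\mathbb E_w\,\mathbb P_{p_w}[E]\ge\frac{255}{256}.$$

So on one of these instances it fails with probability at least $255/512>0.49$. $\square$
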